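# Asymmetrical Semi-Supervised Learning and a Short Proof of Naive Bayes Identifiability

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Magnan proved in 2006 that the distributions of positive and of unlabeled examples determine the class prior of a Naive Bayes model with two informative attributes. This note gives a simpler proof of the full theorem. Two indicators are centered at their means in the positive class. That class then contributes nothing to their means or to the mean of their product, and the prior is read off from these three numbers.*

RÉSUMÉ. *Magnan a démontré en 2006 que les lois des exemples positifs et non étiquetés déterminent la proportion des classes d'un modèle naïf de Bayes ayant deux attributs informatifs. Cette note en donne une preuve plus simple, obtenue en centrant deux indicatrices sur leurs moyennes dans la classe positive.*

KEYWORDS: *Positive and unlabeled data, Naive Bayes, class prior, identifiability*

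MOTS-CLÉS : *données positives et non étiquetées, modèle naïf de Bayes, proportion des classes, identifiabilité.*

## 1. Introduction

This note concerns binary classification without negative examples. A distribution $P$ generates pairs $(x,y)$, where $x$ is a vector of attributes and $y\in\{0,1\}$ is a class. The learner has access to:

– the distribution $P(x|y=1)$, through positive examples;

– the distribution $P(x)$, through unlabeled examples.

The missing parameter is the prior $P(y=1)$, which in general cannot be recovered. The main result of (Magnan, 2006), Theorem 2 there, is that it can be recovered under the Naive Bayes assumption when two attributes are informative. The proof eliminates unknowns from a system of three polynomial equations.

In (Denis *et al.*, 2006), analytical formulas identify Naive Bayes models under class-conditional label noise. In (Hirose *et al.*, 2026), mixture proportions are obtained under conditional independence from the roots of a quadratic equation. In (Kanamori *et al.*, 2026), a rank condition ensures that the only affine combinations of given product distributions that have product form are those distributions themselves. The case of two components also implies Magnan's theorem.

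The proof given here removes the positive class from the equations before they are written. Canceling a mixture component is a known idea. In (Pivk *et al.*, 2005), signed weights computed from one variable remove a background from the distribution of another. The closest use is in (Tahmasebi *et al.*, 2018), where a mixture of products is encoded by the polynomial $\sum_c w_c\prod_r(t_r-f_{cr})$ and component $c$ is removed by setting $t_r=f_{cr}$. No component is known in that work, whose theorem needs three variables for two components and is proved by induction. The contribution of this note is the observation that canceling the *known* component, in two attributes at once, is by itself a complete proof of Magnan's theorem.

Section 2 gives the definitions and recalls the existing arguments. Section 3 contains the proof and compares it with them.

## 2. Preliminaries

Section 2.1 contains everything the proof needs. Section 2.2 serves only for comparison.

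### 2.1. *Naive Bayes distributions*

Let $x=(x^1,\dots,x^m)$ range over a product of discrete sets. Throughout, $P(y=1)>0$, so that $P(x|y=1)$ is defined. We write $E$ for expectation under $P$, and $E_c$ for expectation given $y=c$.

The distribution $P$ is *Naive Bayes* if the attributes are independent within each class of nonzero probability. The attribute $x^i$ is *informative* if the distributions $P(x^i)$ and $P(x^i|y=1)$ differ. We say that $P(x)$ and $P(x|y=1)$ *determine* $P(y=1)$ if all Naive Bayes distributions that share them have the same prior.

### 2.2. *Existing routes to the prior*

Let $a$ and $b$ be the indicators of $x^i=k$ and $x^j=l$, with $i\ne j$. Put $\alpha=P(y=1)$, $p=E_1a$, $p'=E_1b$, $q=E_0a$ and $q'=E_0b$. Then

$$Ea=\alpha p+(1-\alpha)q,\qquad Eb=\alpha p'+(1-\alpha)q',\qquad E(ab)=\alpha pp'+(1-\alpha)qq'. \qquad [1]$$

*Elimination.* In (Magnan, 2006), the first two equations are solved for $q$ and $q'$, which are substituted in the third. Clearing denominators and expanding leaves a linear equation in $\alpha$. A second expansion factors its coefficient, to show that it is nonzero.

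*Roots of a quadratic.* The method of (Hirose *et al.*, 2026, Section 3) specializes as follows. The covariance of $a$ and $b$ under the signed measure $tP(x|y=1)+(1-t)P(x)$ is a polynomial in $t$. One checks that its degree is exactly two, identifies its roots with the two classes, discards the root $t=1$, and recovers $\alpha$ from the other root, $-\alpha/(1-\alpha)$.

*Covariance of a mixture.* One can also start from the classical identity

$$E(ab)-Ea\,Eb=\alpha(1-\alpha)(p-q)(p'-q'),$$

which underlies the formulas of (Geiger *et al.*, 2001). It is proved by expanding [1], or by evaluating the between-class term in the law of total covariance. Eliminating $p-q$ and $p'-q'$ with [1] then gives the odds $\alpha/(1-\alpha)$.

## 3. Identifiability of the prior from positive and unlabeled data

Section 3.1 shows that the hypothesis of the theorem is necessary, and is not used afterwards. Section 3.2 proves the theorem, and Section 3.3 makes the comparison.

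### 3.1. *Case of at most one informative attribute*

**Property 1.** *If a Naive Bayes distribution has at most one informative attribute, then $P(x)$ and $P(x|y=1)$ do not determine $P(y=1)$.*

*Proof.* Relabel each positive example as negative with probability $1/2$, independently of $x$. This is an instance of the construction in (Magnan, 2006, Property 1). It preserves $P(x)$ and $P(x|y=1)$ and halves the prior, so it remains to check that the new negative class has a product distribution.

If $P(y=1)=1$, that distribution is $P(x|y=1)$. Otherwise, every uninformative attribute has the same distribution in the two original classes. The new negative class is then a mixture of two products that differ in at most one factor, and such a mixture is a product. □

### 3.2. *Case of two informative attributes*

**Theorem 1** (Magnan, 2006, Theorem 2)**.** *If a Naive Bayes distribution $P$ has two distinct informative attributes $x^i$ and $x^j$, then $P(x)$ and $P(x|y=1)$ determine $P(y=1)$.*

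*Proof.* By hypothesis, there are values $k$ and $l$ for which

$$u=\mathbf 1_{\{x^i=k\}}-P(x^i=k|y=1),\qquad v=\mathbf 1_{\{x^j=l\}}-P(x^j=l|y=1)$$

satisfy $Eu\neq0$ and $Ev\neq0$. Put $\beta=P(y=0)$, which is nonzero because $P(x)\ne P(x|y=1)$.

Within each class, $u$ and $v$ are independent. In the positive class both have mean zero, hence so does $uv$. Only the negative class therefore contributes to their overall means:

$$Eu=\beta\,E_0u,\qquad Ev=\beta\,E_0v,\qquad E(uv)=\beta\,E_0u\,E_0v. \qquad [2]$$

Thus $\beta\,E(uv)=Eu\,Ev\neq0$, and

$$\boxed{\,P(y=1)=1-\frac{Eu\;Ev}{E(uv)}\,}\qquad [3]$$

The choice of $u$ and $v$, and the three means in [3], depend only on $P(x)$ and $P(x|y=1)$. □

*Remark.* The whole model follows, since $P(x,y=1)=P(y=1)P(x|y=1)$ and $P(x,y=0)=P(x)-P(x,y=1)$. The proof uses the independence of only one pair of events. It also applies to attributes with values in arbitrary measurable spaces, with the values $k$ and $l$ replaced by measurable sets.

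For fixed $i,j,k,l$ as in the proof, replacing probabilities by sample frequencies in [3] gives an estimator of the prior. It is consistent as both samples of independent examples grow, by the law of large numbers and because $E(uv)\ne0$.

### 3.3. *Comparison with the existing arguments*

The three routes of Section 2.2 keep both classes in the calculation. Multiplying two means then creates cross terms, which are handled by an expansion, a count of roots or a covariance identity. In [2] each mean is a single product, so there are no cross terms. One multiplication gives the equation for the prior and also shows that its coefficient is nonzero. The only facts used are the law of total expectation and the product rule for means of independent variables.

Formula [3] is algebraically equivalent to formula [26] of (Magnan, 2006), so the simplification lies in the derivation. Magnan's denominator is

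$$pp'-p'\,Ea-p\,Eb+E(ab)=E(uv),$$

and his numerator is $E(ab)-Ea\,Eb=E(uv)-Eu\,Ev$. His elimination, equations [23] and [24], is no longer needed. His factorization [25], obtained there by substitution, is the third equality of [2], obtained here directly from independence.

When the two events never occur in the positive class, $u=a$ and $v=b$. Formula [3] then reads $P(y=0)=Ea\,Eb/E(ab)$, the Lincoln–Petersen capture–recapture formula (Lincoln, 1930). Centering makes the same reasoning work in general, because it needs $u$ and $v$ to vanish only *on average* in the positive class.

## 4. Conclusion

Magnan's theorem follows, under its original hypotheses, from the identity $Eu\,Ev=P(y=0)\,E(uv)$ for two indicators centered on the positive class. The proof needs no auxiliary lemma, polynomial expansion, choice of root or rank argument.

## 5. References

Denis F., Magnan C. N., Ralaivola L., « Efficient learning of Naive Bayes classifiers under class-conditional classification noise », *International Conference on Machine Learning*, 2006.

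Geiger D., Heckerman D., King H., Meek C., « Stratified exponential families: graphical models and model selection », *The Annals of Statistics*, vol. 29, 2001.

Hirose Y., Narahara A., Kanamori T., « Mixture proportion estimation and weakly-supervised kernel test for conditional independence », *AISTATS*, arXiv:2604.07191, 2026.

Kanamori T., Hirose Y., Yamamoto S., « Identifiability and estimation for unlabeled finite mixtures under marginal independence », arXiv:2606.07914, 2026.

Lincoln F. C., « Calculating waterfowl abundance on the basis of banding returns », *U.S. Department of Agriculture Circular*, no. 118, 1930.

Magnan C. N., « Asymmetrical semi-supervised learning and prediction of disulfide connectivity in proteins », *Revue d'Intelligence Artificielle*, vol. 20, p. 673-695, 2006.

Pivk M., Le Diberder F. R., « sPlot: a statistical tool to unfold data distributions », *Nuclear Instruments and Methods in Physics Research A*, vol. 555, p. 356-369, 2005.

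Tahmasebi B., Motahari S. A., Maddah-Ali M. A., « On the identifiability of finite mixtures of finite product measures », arXiv:1807.05444, 2018.
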